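# How much data is needed to transport causal (in)direct effects? Minimax risk and a phase transition under a known source design

Claude

*Autonomous unpublished manuscript*

## Abstract

Transported stochastic (in)direct effects combine outcomes from a source population with intermediate confounders and mediators from a target population. We ask how accurately they can be estimated when the confounder and the mediator both take many values. We assume discrete covariates, confounders and mediators, a bounded outcome with unrestricted regression, randomized treatment, overlap, and no rare covariate strata. The source design and the target covariate distribution are known. We obtain an upper bound on the mean squared error, and a lower bound that matches it up to constants under the uniform design, for all sample sizes and numbers of levels. In one regime we also find the exact asymptotic risk. It is constant over a polynomial range of target sample sizes. As a consequence, with no covariates and $k$ confounder and mediator levels, the target sample needed for a fixed small error drops from order $\sqrt k$ to a constant when the source sample crosses an explicit multiple of $k$.

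## 1 Introduction

A transported mediation analysis draws on two data sets. The source supplies i) the outcome regression. The target supplies ii) the distribution of the intermediate confounder under one treatment, and iii) the distribution of the mediators under another. An investigator therefore needs to know how much of each data set is required, and when one can substitute for the other.

Rudolph and Díaz (2020) gave efficient estimators of transported stochastic (in)direct effects when either the confounder or the mediator is low-dimensional. Rudolph, Williams and Díaz (2022) allowed both to be multivariate. Guarantees of this kind are sufficient conditions on products of nuisance errors, and do not say what other estimators could achieve. Minimax bounds are available for transported average treatment effects (Zeng et al., 2023) and for average treatment effects with many discrete covariate levels (Zeng et al., 2024). Neither parameter involves a product of two separately sampled distributions. We know of no minimax result for transported (in)direct effects.

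We give one for the benchmark case in which the source design and the target covariate distribution are known. In the simplest instance there are no covariates, the design is uniform, and the confounder and mediator each have $k$ levels. With $n_1$ source and $n_0$ target units per arm, the minimax mean squared error then has order

$$
\min\Big\{1,\ \frac1{n_1}+\frac1{n_0}+\frac{k}{n_1}\min\Big(1,\frac{k}{n_0^2}\Big)\Big\}.\tag{1}
$$

For $\max(1,n_1/k)\ll n_0\ll\sqrt k$, more target data do not improve the rate. We show that, under $\chi^2$ bounds of at most one on the shift between sites, they do not even improve the leading constant. The general formula allows covariates and unequal numbers of levels, and contains a further regime.

The Moving to Opportunity analysis of Rudolph and Díaz (2020) shows why many levels matter. It has eight mediators, about 1,000 source units and about 600 target units. Even three levels per mediator would give more mediator patterns than participants.

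Our tools come from several literatures. The unbiased estimator below is a third-order statistic in the spirit of Robins et al. (2008). Most of the lower bounds use information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). The threshold that appears is that of bipartite community detection (Florescu and Perkins, 2016) and spiked random matrices (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). Those models assume a low-rank signal. Here the outcome regression is arbitrary, and we prove that the same threshold governs the minimax risk.

Section 2 sets up the model and Section 3 states the results. Section 4 constructs the estimators, Section 5 works through examples, and Section 6 discusses limitations. Longer proofs are in the Appendix.

## 2 Notation and definition of (in)direct effects

Let $S=1$ denote the source and $S=0$ the target. The treatment is $A\in\{a',a^\star\}$ and the outcome is $Y\in[-1,1]$. The covariate $W$, intermediate confounder $Z$ and mediator $M$ take $d$, $k$ and $\ell$ values. A vector of discrete variables is coded as one variable. We take $2\le k\le\ell$. If $k>\ell$, the results hold with the two exchanged, because the proofs are symmetric in $Z$ and $M$.

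In each treatment arm we observe $n_1$ draws of $(W,Z,M,Y)$ from the source and $n_0$ draws of $(W,Z,M)$ from the target, all independent. Treatment is randomized, so $W$ has the same distribution $f$ in both target arms. Write

- $\mathsf b(a,z,m,w)$ for the source regression of $Y$,
- $\mathsf q(z\mid a,w)$ and $\mathsf p(m\mid a,w)$ for the target distributions of $Z$ and $M$, and
- $\pi_a(w,z,m)$ for the source distribution of $(W,Z,M)$ in arm $a$.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1 Transported stochastic (in)direct effects

Define

$$
\theta(a,\tilde a)=\sum_{w,z,m}\mathsf b(a,z,m,w)\,\mathsf q(z\mid a,w)\,\mathsf p(m\mid\tilde a,w)\,f(w),\qquad \theta=\theta(a',a^\star).
$$

Under no unmeasured confounding, positivity and a common outcome regression, the transported indirect effect is $\theta(a',a')-\theta$ and the direct effect is $\theta-\theta(a^\star,a^\star)$ (Rudolph and Díaz, 2020). We study these identified quantities.

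A *design* consists of $f$, the $\pi_a$, and positive reference distributions $\mu(z\mid w)$ and $\nu(m\mid w)$. The design is known. For a constant $L\ge2$ and all $a,w,z,m$, we assume

(i) $f(w)\ge 1/(Ld)$,

(ii) $f(w)\mu(z\mid w)\nu(m\mid w)\le L\pi_a(w,z,m)$, and

(iii) $\mathsf q(z\mid a,w)\le L\mu(z\mid w)$ and $\mathsf p(m\mid a,w)\le L\nu(m\mid w)$.

Assumption (i) excludes rare strata, while (ii) and (iii) quantify overlap. The model $\mathcal M$ consists of all distributions with the given design that satisfy (iii). In the *uniform design*, $f,\pi_a,\mu,\nu$ are all uniform.

## 3 Minimax risk for $\theta$

Set

$$
V=\frac1{n_1}+\frac1{n_0}+\frac d{n_0^2}+\frac{d\ell}{n_0n_1},\qquad
\Gamma=\frac{d\sqrt{k\ell}}{n_1},\qquad
\Xi=\frac{d\sqrt\ell}{n_0\sqrt{n_1}},
$$

and

$$
\mathcal R=\min\big\{1,\ V+\min(k\Xi^2,\ \Gamma+\Xi)\big\}.
$$

**Theorem 1 (Minimax rate).** *Let $\psi$ be $\theta$, the indirect effect or the direct effect. For all $d,n_0,n_1\ge1$, all $2\le k\le\ell$, and every design satisfying (i) and (ii),*

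$$
\inf_{\hat\psi}\sup_{\mathcal M}\mathsf E(\hat\psi-\psi)^2\le C\mathcal R,
$$

*where $C$ depends only on $L$. Under the uniform design, the left side is at least $c\mathcal R$ for a universal constant $c>0$.*

The two entries of the inner minimum correspond to two estimators. An unbiased estimator has variance at most of order $V+k\Xi^2$. The alternative first uses the source to discard contrasts of $Z$ that are weakly related to the outcome. The term $\Gamma$ is the squared size of the largest interaction that the source cannot detect. The term $\Xi$ accounts for numerous small interactions, whose retention would add too much variance.

When $\Gamma$ determines the rate, the constant can also be found. Fix $\kappa_Z,\kappa_M\in(0,1]$. Under the uniform design, let $\mathcal M_\kappa\subset\mathcal M$ be defined by

$$
\chi^2\{\mathsf q(\cdot\mid a',w)\,\|\,\mu\}\le\kappa_Z,\qquad
\chi^2\{\mathsf p(\cdot\mid a^\star,w)\,\|\,\nu\}\le\kappa_M\qquad\text{for all }w.
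$$

**Theorem 2 (Exact asymptotic risk).** *Under the uniform design, consider any sequence of problems with*

$$
k\to\infty,\qquad \log d=o(k),\qquad n_0^2=o(d\sqrt{k\ell}),\qquad V+\Xi=o\{\min(1,\Gamma)\}.
$$

*Then*

$$
\inf_{\hat\theta}\sup_{\mathcal M_\kappa}\mathsf E(\hat\theta-\theta)^2
=\{1+o(1)\}\,\kappa_Z\kappa_M\min\Big(1,\frac{d\sqrt{k\ell}}{n_1}\Big).
$$

The right side does not involve $n_0$. Section 5 turns this into a discontinuity in the required target sample size.

## 4 Estimators

We construct estimators in a Gaussian experiment and transfer them to the sampling model. The transfer uses the classical correspondence between Gaussian and Poisson exponential functionals (see Last and Penrose, 2011). We claim no novelty for this device, and prove the form we need.

**Lemma 1 (Gaussian comparison).** *Let $h$ be a bounded function with values in $\mathbb R^p$. Consider a family of finite intensity measures $\lambda$ over which $\vartheta=\int h\,\mathrm d\lambda$ is bounded and $\int hh^\top\mathrm d\lambda\preceq I$. Let $T$ be a measurable function of polynomial growth, and let $g\sim N(0,I)$. For every $\eta>0$ there is a statistic $T^*$ of the Poisson process such that, for all $\lambda$ in the family and all real $c$,*

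$$
\|T^*-c\|_{L^2}\le\|T(\vartheta+g)-c\|_{L^2}+\eta .
$$

In stratum $w$, which we suppress when possible, put

$$
x(z)=\frac{\mathsf q(z\mid a',w)}{\sqrt{\mu(z\mid w)}},\quad
y(m)=\frac{\mathsf p(m\mid a^\star,w)}{\sqrt{\nu(m\mid w)}},\quad
B(z,m)=\sqrt{\mu(z\mid w)\nu(m\mid w)}\,\mathsf b(a',z,m,w).
$$

Then $\theta=\sum_wf(w)\,x^\top By$, with $\|x\|^2,\|y\|^2\le L$ and $\|B\|_F\le1$. Let $x_0=\sqrt\mu$, $y_0=\sqrt\nu$, $x_c=x-x_0$ and $y_c=y-y_0$. The quantities $\|x_c\|^2$ and $\|y_c\|^2$ are the two $\chi^2$ divergences.

Fix $\varepsilon\in(0,1/3]$ and take four disjoint subsamples with independent Poisson sizes. Two come from source arm $a'$, with means $(1-2\varepsilon)n_1$ and $\varepsilon n_1$. One comes from each target arm, with mean $n_0/4$. If too few units are available, report zero. By Chebyshev's inequality this adds $O(1/n_0+1/n_1)$ to the risk. Implicit constants in the upper bounds may depend on $L$ and $\varepsilon$.

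Assign each unit a vector with at most one nonzero coordinate:

- A unit in a source subsample of mean size $n$ contributes $Y\sqrt{\mu\nu}/(n\pi_{a'})$ to coordinate $(w,z,m)$ of that subsample's array.
- A target unit in arm $a'$ contributes $4/(n_0f\sqrt\mu)$ to coordinate $(w,z)$.
- A target unit in arm $a^\star$ contributes $4/(n_0f\sqrt\nu)$ to coordinate $(w,m)$.

Integrated against the intensity, these vectors give $B$, $x$ and $y$. Their second-moment matrix is diagonal, with entries at most

$$
\beta=\frac{L}{(1-2\varepsilon)n_1f(w)},\qquad \beta'=\frac{L}{\varepsilon n_1f(w)},\qquad \alpha=\frac{4L}{n_0f(w)}
$$

for the two source arrays and the target arrays, respectively. Under the uniform design we take the smaller valid bound $\beta=d/\{(1-2\varepsilon)n_1\}$.

After rescaling coordinates, Lemma 1 reduces the problem to the following experiment. In each stratum we observe matrices $X,X'$ with mean $B$ and vectors $\hat x,\hat y$ with means $x,y$. All entries are independent and Gaussian, with variances $\beta,\beta',\alpha,\alpha$, respectively. The same reduction applies to $\theta(a,a)$, with all subsamples drawn from arm $a$.

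### 4.1 Third-order estimator

Let $\Lambda$ be a symmetric matrix computed from $X$, with $0\preceq\Lambda\preceq I$. Define $T=\sum_wf(w)T_w$, where

$$
T_w=x_0^\top X'\hat y+(\hat x-x_0)^\top X'y_0+(\hat x-x_0)^\top\Lambda X'(\hat y-y_0).
$$

Given the matrices $\Lambda$, the mean of $T$ is $\theta-D$, where

$$
D=\sum_wf(w)\,x_c^\top(I-\Lambda)By_c .
$$

Expanding the last term of $T_w$ in its three independent noises gives seven uncorrelated components. Their variances are

$$
\alpha\|\Lambda By_c\|^2,\quad \alpha\|B^\top\Lambda x_c\|^2,\quad \beta'\|\Lambda x_c\|^2\|y_c\|^2,\quad \alpha^2\|\Lambda B\|_F^2,
$$
$$
\alpha\beta'\|\Lambda\|_F^2\|y_c\|^2,\quad \alpha\beta'\ell\|\Lambda x_c\|^2,\quad \alpha^2\beta'\ell\|\Lambda\|_F^2 .
$$

The first two terms of $T_w$ have variance $O(\alpha+\beta'+\alpha\beta'\ell)$. Sum over strata with weights $f(w)^2$, using $\|\Lambda\|_F^2\le\operatorname{rank}\Lambda\le\ell$ and $\sum_w1/f(w)\le Ld^2$. This gives

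$$
\mathsf E(T-\theta)^2\le \mathsf ED^2+C\big(V+\Xi^2\max_w\mathsf E\operatorname{rank}\Lambda\big).\tag{2}
$$

With $\Lambda=I$ the estimator is unbiased and has risk $O(V+k\Xi^2)$.

### 4.2 Spectrally filtered estimator

Write $K=\sqrt{k\ell}$, $\gamma=\sqrt{k/\ell}$, and

$$
H=\frac{XX^\top-\beta\ell I}{\beta K}.
$$

For $u>0$, let $F$ equal zero below $2+\gamma+14\varepsilon+u$, equal one above $2+\gamma+14\varepsilon+2u$, and be linear in between. Take $\Lambda=F(H)$. Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue at most $2+\gamma+14\varepsilon+2u$. Then $I-\Lambda=\Pi(I-\Lambda)\preceq\Pi$.

**Lemma 2 (Rank and discarded signal).** *If $\|B\|_F\le1$, then*

$$
\mathsf E\operatorname{rank}\Lambda\le C\{1+1/(\beta Ku)\},\qquad \mathsf E\|B^\top\Pi\|^2\le C\beta K(1+u).
$$

**Lemma 3 (Sharp bias).** *Let $u=\varepsilon$ be fixed, and let $s_\varepsilon>1$ solve $s+1/s=2+16\varepsilon$. Suppose $k\to\infty$ and $1/(\beta K)=o(k)$. Uniformly over $\|B\|_F\le1$ and unit vectors $v,v'$,*

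$$
\|(I-\mathsf E\Lambda)B\|^2\le\{s_\varepsilon+o(1)\}\beta K,\qquad \operatorname{Var}(v^\top\Lambda v')\le C/k.
$$

Lemma 3 places no restriction on the rank of $B$ or on the ratio $\ell/k\ge1$.

The design may also be estimated from independent data. Suppose a working design $(\hat f,\hat\pi)$ satisfies (i) and (ii), with $f/\hat f\le L$ and $\pi/\hat\pi\le L$. The construction then estimates $\sum(f^2/\hat f)(\pi/\hat\pi)\,\mathsf b\,\mathsf q\,\mathsf p$, and all norm and variance bounds change only by constants. This sum is within $L^5\|\hat\pi-\pi\|_1+L\|\hat f-f\|_1$ of $\theta$. The upper bound of Theorem 1 therefore holds with an added term $O(\|\hat\pi-\pi\|_1^2+\|\hat f-f\|_1^2)$.

## 5 Illustrative examples

All examples use the uniform design.

**Equal sample sizes.** If $n_0=n_1=n$, then $k\Xi^2=\Gamma^2/n$. This can exceed $\Gamma+\Xi$ only when both exceed one, so

$$
\mathcal R\asymp\min\Big\{1,\ \frac1n+\frac{d\ell}{n^2}+\frac{d^2k\ell}{n^3}\Big\}.
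$$

Root-$n$ estimation is therefore possible exactly when $d\max(k,\ell)=O(n)$. Neither $Z$ nor $M$ has to be low-dimensional.

For comparison, the remainder condition of Rudolph and Díaz (2020) includes $\|\hat{\mathsf b}-\mathsf b\|\|\hat{\mathsf q}-\mathsf q\|=o_P(n^{-1/2})$. For $d=1$ and $k=\ell$, saturated fits have errors of order $k/\sqrt n$ and $\sqrt{k/n}$, so the condition needs $k=o(n^{1/3})$. With a known design, the root-$n$ rate extends to $k\asymp n$ and no further. Their theorem also gives efficiency and asymptotic normality, which we do not claim.

**No covariates.** If $d=1$ and $k=\ell$, then $\Xi\le V$ and $k/(n_0n_1)\le\min(\Gamma,\,1/n_1+k\Xi^2)$. This yields (1). Theorem 2 has the following consequence.

**Corollary 1 (Phase transition).** *Under the uniform design, let $d=1$, $k=\ell\to\infty$ and $n_1/k\to c\in(0,\infty)$. Fix $0<t<\kappa_Z\kappa_M$. Let $n_0^*$ be the least target sample size at which the minimax risk for $\theta$ over $\mathcal M_\kappa$ is at most $t$. Then*

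$$
n_0^*=O(1)\ \text{ if }c>\kappa_Z\kappa_M/t,\qquad\qquad n_0^*\asymp\sqrt k\ \text{ if }c<\kappa_Z\kappa_M/t .
$$

*Proof.* Theorem 1 with $n_0$ a large multiple of $\sqrt k$ shows that $n_0^*=O(\sqrt k)$. By Theorem 2, the risk tends to $\kappa_Z\kappa_M\min(1,1/c)$ along every sequence with $1\ll n_0\ll\sqrt k$. This limit is below $t$ in the first case and above $t$ in the second.

In the first case, if $n_0^*\to\infty$ along a subsequence, then $n_0=\min(n_0^*-1,\lceil k^{1/4}\rceil)$ gives a contradiction. In the second, if $n_0^*=o(\sqrt k)$ along a subsequence, then $n_0=\max(n_0^*,\lceil k^{1/4}\rceil)$ gives one, since the risk is nonincreasing in $n_0$. ∎

**Many strata.** Take $d=k=n_0=N$, $\ell=N^4$ and $n_1=N^5$. Then $V\asymp N^{-1}$, $\Gamma=N^{-3/2}$ and $k\Xi^2=1$. The minimax risk has order $\Xi=N^{-1/2}$, so this term cannot be removed from $\mathcal R$.

## 6 Conclusions

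With many confounder and mediator levels, source and target data do not substitute for each other smoothly. There is a range in which target data leave the worst-case risk asymptotically unchanged. There is also a threshold at which a small proportional increase in the source sample reduces the required target sample by an unbounded factor.

The lower bounds remain valid if the design is unknown, but we do not claim they are sharp in that case. Their sharpness is shown at the uniform design, and other designs may be easier. The estimators obtained through Lemma 1 establish what is statistically possible. We have not given a fast implementation or confidence intervals.

## Appendix

## A Lemma 1

*Proof.* Let $e_t(v)=\exp(t^\top v-\|t\|^2/2)$. The span of these functions is dense in $L^2\{N(0,2I)\}$. The density ratio of $N(\vartheta,I)$ to $N(0,2I)$ is bounded, uniformly for bounded $\vartheta$. Hence some finite sum $T'=\sum_jc_je_{t_j}$ is within $\eta$ of $T$ in $L^2\{N(\vartheta,I)\}$ for every $\vartheta$ in the family.

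For Poisson points $O_i$, put $e_t^*=\prod_i\{1+t^\top h(O_i)\}$ and $T^*=\sum_jc_je^*_{t_j}$. With $\Sigma=\int hh^\top\mathrm d\lambda$, the Poisson and Gaussian generating functions give

$$
\mathsf E\,e_t^*e_s^*=e^{(t+s)^\top\vartheta+t^\top\Sigma s},\qquad
\mathsf E\,e_t(\vartheta+g)e_s(\vartheta+g)=e^{(t+s)^\top\vartheta+t^\top s}.
$$

The second kernel minus the first is

$$
e^{(t+s)^\top\vartheta}\,e^{t^\top\Sigma s}\,\{e^{t^\top(I-\Sigma)s}-1\}.
$$

This is positive semidefinite by the Schur product theorem and the exponential series. Since $e_0=e_0^*=1$, it follows that $\mathsf E(T^*-c)^2\le\mathsf E\{T'(\vartheta+g)-c\}^2$. ∎

## B Lemma 2

*Proof.* We use the following bound of Davidson and Szarek (2001, Theorem II.13). For a standard Gaussian $k\times\ell$ matrix with $k\le\ell$, each of the events $s_{\max}>\sqrt\ell+\sqrt k+t$ and $s_{\min}<\sqrt\ell-\sqrt k-t$ has probability at most $e^{-t^2/2}$.

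Write $X=B+\sqrt\beta N$ and $G=BB^\top/(\beta K)$. Then $\operatorname{tr}G\le1/(\beta K)$ and

$$
H=G+\frac{BN^\top+NB^\top}{\sqrt\beta K}+\frac{NN^\top-\ell I}{K}.\tag{3}
$$

Choose an $\ell\times k$ matrix $U$ with orthonormal columns such that $B=BUU^\top$. Put $\Delta_1=\|NU\|^2/K$ and $\Delta_2=\|NN^\top-\ell I\|/K$. Integrating the cited tails gives $\mathsf E\Delta_1+\mathsf E\Delta_2\le C$.

For a unit vector $v$, the middle term of (3) contributes at most $2(\Delta_1v^\top Gv)^{1/2}$ in absolute value to $v^\top Hv$. Therefore

$$
\tfrac12v^\top Gv-2\Delta_1-\Delta_2\ \le\ v^\top Hv\ \le\ (1+\varepsilon^{-1})v^\top Gv+\varepsilon\Delta_1+\frac{\|N\|^2-\ell}K .
$$

On the range of $\Pi$ we have $v^\top Hv\le8+2u$. The left inequality then proves the second claim.

With probability at least $1-2e^{-\varepsilon^2k/2}$, we have $\|NU\|\le3\sqrt k$ and $\|N\|\le\sqrt\ell+(1+\varepsilon)\sqrt k$. On this event the last two terms on the right sum to at most $2+\gamma+14\varepsilon$. Every unit vector in the range of $\Lambda$ then has $v^\top Gv\ge\varepsilon u/2$, so $\operatorname{rank}\Lambda\le2\operatorname{tr}G/(\varepsilon u)$. The complementary event contributes at most $2ke^{-\varepsilon^2k/2}\le C$ to the expected rank. ∎

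## C Lemma 3

*Proof.* By orthogonal invariance we may take $B$ diagonal. Changing the signs of row $i$ and column $i$ together preserves the law of $X$, so $\mathsf E\Lambda$ is diagonal. With $s=B_{11}^2/(\beta K)$, it suffices to show, uniformly in $B$, that

$$
s(1-\mathsf E\Lambda_{11})^2\le s_\varepsilon+o(1).\tag{4}
$$

This is immediate for $s\le s_\varepsilon$. Since $B_{11}^2\Pi_{11}\le\|B^\top\Pi\|^2$, Lemma 2 gives $s(1-\mathsf E\Lambda_{11})\le C$, which proves (4) for $s\ge C^2$. For the remaining values, we pass to a subsequence along which $s$ and $\gamma$ converge, and use the same letters for the limits.

We compute the limiting spectral measure of $H$ at the first coordinate vector $e_1$. This is the approach taken for rank-one perturbations by Noiry (2021). In this proof $z$ denotes a complex number with positive imaginary part.

*The bulk.* The empirical spectral distribution of $(NN^\top-\ell I)/K$ converges in probability to a law whose Stieltjes transform $\varphi$ satisfies

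$$
\varphi=-\frac1{z+\omega},\qquad \omega:=\frac{\varphi}{1+\gamma\varphi}.
$$

This is the Marchenko and Pastur (1967) law for $\gamma>0$ and the Bai and Yin (1988) law for $\gamma=0$. It follows that $z=\gamma-\omega-1/\omega$ and $\operatorname{Im}\omega>0$. Thus $\omega$ is the Stieltjes transform of the semicircle law on $[\gamma-2,\gamma+2]$.

The first term of (3) has trace $o(k)$. The second has expected squared Frobenius norm at most $4/(\beta K)=o(k)$. Both have trace norm $o_P(k)$, so $H$ has the same limiting spectral distribution.

Let $X_-$ be $X$ without its first row, and let $H_-$ be the corresponding minor of $H$. The first column of $X_-$ is $\sqrt\beta h$ with $h$ standard Gaussian. Hence $H_-=H^\circ+hh^\top/K$, with $H^\circ$ independent of $h$. Put $R=(H_--z)^{-1}$ and $R^\circ=(H^\circ-z)^{-1}$. By interlacing, $\operatorname{tr}R/k$ and $\operatorname{tr}R^\circ/k$ both tend to $\varphi$.

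*The first row.* Write the first row of $X$ as $\sqrt\beta(\sqrt{sK}e_1+g)^\top$, with $g$ standard Gaussian and independent of $X_-$. Then $H_{11}\to s$ in probability. With $J=X_-^\top RX_-/(\beta\ell)$, the Schur complement formula gives

$$
\frac1{[(H-z)^{-1}]_{11}}=H_{11}-z-\frac1k\big\{g^\top Jg+sKJ_{11}+2\sqrt{sK}\,e_1^\top Jg\big\}.
$$

We treat the three terms in braces in turn.

1. The matrix $J$ is normal. Its nonzero eigenvalues have the form $(1+\gamma\lambda)/(\lambda-z)$, with $\lambda$ an eigenvalue of $H_-$. They are bounded, and there are fewer than $k$ of them. Hence $g^\top Jg/k=\operatorname{tr}J/k+o_P(1)\to\gamma+(1+\gamma z)\varphi=\omega$.

2. We have $KJ_{11}/k=h^\top Rh/K=r/(1+r)$, where $r=h^\top R^\circ h/K\to\gamma\varphi$. So $sKJ_{11}/k\to s\gamma\omega$.

3. We have $\|Je_1\|^2=h^\top R^*(I+\gamma H_-)Rh/\ell\le C_z\|h\|^2/\ell$. The cross term divided by $k$ therefore has second moment $O(1/k)$.

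The resolvent is bounded, so these limits give

$$
\mathsf E[(H-z)^{-1}]_{11}\to\frac1{s-z-(1+s\gamma)\omega}=\frac{\omega}{(1+s\omega)(1-\gamma\omega)}.
$$

The limit is asymptotic to $-1/z$ at infinity. The expected spectral measure at $e_1$ thus converges weakly to a probability measure with this Stieltjes transform.

Since $s>1$, the transform has a pole at $z_0=\gamma+s+1/s$, where $\omega=-1/s$ and $\mathrm dz/\mathrm d\omega=s^2-1$. The corresponding atom has mass

$$
\frac{s^2-1}{s(s+\gamma)}\ge1-\frac1s .
$$

Because $s\ge s_\varepsilon$, we have $F(z_0)=1$. The function $F$ is continuous, bounded and nonnegative, so $\liminf\mathsf E\Lambda_{11}\ge1-1/s$. This proves (4).

*The variance.* The matrix $\Lambda$ is the upper left block of $\tilde F(\tilde X)$, where

$$
\tilde X=\beta^{-1/2}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \tilde F(t)=F\{(t^2-\ell)/K\}.
$$

The derivative of $\tilde F$ vanishes for $t^2>10\ell$, so $\tilde F$ is $C/\sqrt k$-Lipschitz. A Lipschitz function applied to symmetric matrices has the same Lipschitz constant in Frobenius norm. Thus $v^\top\Lambda v'$ is $C/\sqrt k$-Lipschitz in $N$, and the Gaussian Poincaré inequality gives the claim. ∎

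## D Theorem 1

### D.1 Upper bound

Take $\varepsilon=1/3$. The zero estimator has bounded risk, and $\Lambda=I$ gives $O(V+k\Xi^2)$.

If $\Xi\le1$, use the filter with $u=1+\Xi/(\beta K)$ in each stratum. Lemma 2 gives $\mathsf E\operatorname{rank}\Lambda\le C/\Xi$. By Jensen's inequality it also gives

$$
\mathsf ED^2\le L^2\sum_wf(w)\,\mathsf E\|B^\top\Pi\|^2\le C\sum_wf(w)(\beta K+\Xi)\le C(\Gamma+\Xi).
$$

So (2) is $O(V+\Gamma+\Xi)$. If $\Xi>1$, the zero estimator already attains this order. The best of the three estimators has risk $O(\mathcal R)$. The same holds for $\theta(a,a)$, and hence for both effects.

### D.2 Preliminaries for the lower bound

Let $k'=\lfloor k/2\rfloor$ and $\ell'=\lfloor\ell/2\rfloor$. Pair the levels as $z=(i,\zeta)$ and $m=(j,\xi)$, with $i\le k'$, $j\le\ell'$ and $\zeta,\xi\in\{\pm1\}$. For arrays $\tilde q,\tilde p,\tilde b$ with entries in $[-1,1]$, set

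$$
\mathsf q(z\mid a',w)=\frac{1+\zeta\tilde q_{wi}/2}k,\qquad
\mathsf p(m\mid a^\star,w)=\frac{1+\xi\tilde p_{wj}/2}\ell,\qquad
\mathsf b(a',z,m,w)=\zeta\xi\,\tilde b_{wij}.
$$

An unpaired level keeps its uniform probability and has $\mathsf b=0$. Let $Y\in\{\pm1\}$ and $\mathsf b(a^\star,\cdot)=0$. Let $\mathsf q(\cdot\mid a^\star,w)$ and $\mathsf p(\cdot\mid a',w)$ be uniform, and let $Z$ and $M$ be independent given $(S,A,W)$.

These distributions lie in $\mathcal M$ and have $\theta(a',a')=\theta(a^\star,a^\star)=0$. Both effects equal $\pm\theta$, so it suffices to consider

$$
\theta=\frac1{dk\ell}\sum_{w,i,j}\tilde q_{wi}\,\tilde b_{wij}\,\tilde p_{wj}.\tag{5}
$$

Each informative unit reveals a uniformly chosen index and one sign:

- in target arm $a'$, an index $(w,i)$ and the sign $\zeta$, with mean $\tilde q_{wi}/2$;
- in target arm $a^\star$, an index $(w,j)$ and the sign $\xi$, with mean $\tilde p_{wj}/2$;
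- in source arm $a'$, an index $(w,i,j)$ and the sign $\zeta\xi Y$, with mean $\tilde b_{wij}$.

The remaining data are independent noise. We use the following result.

**Percolation bound** (Abbe and Boix-Adserà, 2020; Theorem 3.6 of the arXiv version). *Let the vertices of a finite graph carry independent uniform signs. The graph is observed, and may be random and independent of the signs. For each edge $e$, observe the product of its endpoint signs times an independent random sign of mean $\delta_e$. Then, for two vertex signs $s_0,s_1$,*

$$
\mathsf E\{\mathsf E(s_0s_1\mid\text{data})^2\}\le P,
$$

*where $P$ is the probability that their vertices are connected when each edge is kept independently with probability $\delta_e^2$.*

Parallel edges are covered by subdividing each with a new vertex and making one half noiseless. It follows that every estimator satisfies

$$
\mathsf E(\hat\theta-c\,s_0s_1)^2\ge c^2(1-P)\qquad\text{for every real }c.\tag{6}
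$$

### D.3 Three families of priors

Let all of $s_0,s_1,\sigma,\tau$ below be independent uniform signs. In each family an informative unit is one edge. By (5), $\theta=c_*\delta s_0s_1$, where $c_*=k'\ell'/(k\ell)\ge1/9$. By (6), the minimax risk is at least $\delta^2/162$ whenever $P\le1/2$.

*Family 1.* Take $\tilde q_{wi}=\delta s_0\sigma_w$, $\tilde b=1$ and $\tilde p_{wj}=s_1\sigma_w$. A connection passes through some $\sigma_w$, so $P\le n_0\delta^2\min(1,n_0/d)$. We may take

$$
\delta^2=\tfrac12\min\{1,\max(1/n_0,\ d/n_0^2)\}.
$$

*Family 2.* Take $\tilde q=1$, $\tilde b_{wij}=\delta s_0\tau_{wj}$ and $\tilde p_{wj}=s_1\tau_{wj}$. Now $P\le n_1\delta^2\min\{1,n_0/(d\ell')\}$. We may take

$$
\delta^2=\tfrac12\min[1,\max\{1/n_1,\ d\ell'/(n_0n_1)\}].
$$

These two families give the lower bound $c\min(1,V)$.

*Family 3.* Take $\tilde q_{wi}=s_0\sigma_{wi}$, $\tilde b_{wij}=\delta\sigma_{wi}\tau_{wj}$ and $\tilde p_{wj}=s_1\tau_{wj}$. A self-avoiding path from $s_0$ to $s_1$ stays in one stratum and uses an odd number $2h+1$ of source edges. There are at most $d(k'\ell')^{h+1}$ such vertex sequences.

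Let $\bar n$ bound the expected number of edges at each of $s_0$ and $s_1$; here $\bar n=n_0$. Distinct source edges come from distinct units. A given sequence is therefore joined by kept edges with probability at most

$$
\frac{\bar n}{dk'}\cdot\frac{\bar n}{d\ell'}\cdot\Big(\frac{n_1\delta^2}{dk'\ell'}\Big)^{2h+1}.
$$

Summing over $h\ge0$ gives

$$
P\le\frac{\bar n^2}{d\sqrt{k'\ell'}}\cdot\frac{\varrho}{1-\varrho^2}
\qquad\text{whenever }\varrho:=\frac{n_1\delta^2}{d\sqrt{k'\ell'}}<1.\tag{7}
$$

The choice $\delta^2=\frac14\min\{1,\ d\sqrt{k'\ell'}/n_1,\ d^2k'\ell'/(n_0^2n_1)\}$ makes $P\le1/2$. This gives the lower bound $c\min(1,\Gamma,k\Xi^2)$.

### D.4 A fourth family

It remains to prove the lower bound $c\min(1,\Xi,k\Xi^2)$. We use a prior under which the source data are independent of the shift in $Z$, however large the source sample is.

*Reductions.* The risk is nonincreasing in $n_1$. If $\Xi>1$, increasing $n_1$ to $\lceil d^2\ell/n_0^2\rceil$ makes $\Xi^2\in[1/2,1]$. We may thus assume $\Xi\le1$.

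Put $r=\min(k',\lfloor1/\Xi\rfloor)$. Then

$$
\tfrac13\min(\Xi,k\Xi^2)\le r\Xi^2\le1/r,
$$

and it suffices to prove a bound of order $r\Xi^2$. Section D.3 already does so if $r\Xi^2\le\max(d/n_0^2,\Gamma)$. It also does so if $d\ell\le10^4$, since then $r\Xi^2\le10^8/n_1$. In the remaining case, $r\Xi^2\le1/r$ and $r\le k$ give

$$
dr\le n_0^2,\qquad d^2r^3\ell\le n_1^2,\qquad d\ell>10^4.\tag{8}
$$

*The prior.* Form $r$ groups of $\lfloor k'/r\rfloor$ indices $i$ each, and set $\tilde q=\tilde b=0$ at the other indices. The groups cover at least $k'/2$ indices. Let $s$, $\sigma_{wg}$ and $e_{wgj}$ be independent uniform signs, and let $t(\cdot)$ denote truncation to $[-1,1]$. For $i$ in group $g$, take

$$
\tilde q_{wi}=\sigma_{wg},\qquad \tilde b_{wij}=e_{wgj},\qquad \tilde p_{wj}=s\delta\,t(U_{wj}),\qquad U_{wj}=\frac1{\sqrt r}\sum_{g=1}^r\sigma_{wg}e_{wgj}.
$$

Here $\delta=c_0r\Xi\le c_0$, for a small universal constant $c_0$.

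*Separation.* By (5) and $Ut(U)\ge t(U)^2$, the quantity $s\theta$ is at least $\delta/(18\sqrt r)$ times the average of the $t(U_{wj})^2$. These $d\ell'$ variables are independent and lie in $[0,1]$. Their mean is at least $\mathsf E(U^2-U^4/4)\ge1/4$. Chebyshev's inequality and (8) give

$$
\mathsf P\big(s\theta\ge c_0\sqrt r\,\Xi/144\big)\ge1-16/(d\ell')\ge0.99.\tag{9}
$$

*Enlarging the data.* Replace the two arm-$a'$ samples by Poisson samples with means $8n_1$ and $8n_0$. Both contain the original number of units with probability at least $0.98$. Reveal $\sigma_{wg}$ whenever one of these target units falls in $(w,g)$. Reveal $e_{wgj}$ whenever one of these source units falls in $(w,g,j)$. Call all this information $\mathcal D$. Its law does not depend on $s$.

The revelations are independent of each other and of the signs. Their probabilities satisfy

$$
p_\sigma\le\frac{8n_0}{dr},\qquad p_e\le\frac{24n_1}{dr\ell}.
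$$

Given $\mathcal D$, the unrevealed signs remain independent and uniform.

*Indistinguishability.* Fix $s$. Compare the joint law of $\mathcal D$ and the target arm-$a^\star$ sample with the reference law in which that sample is uniform and independent of $\mathcal D$. Let $(\sigma,e)$ and $(\sigma',e')$ be independent draws from the posterior given $\mathcal D$. Let $Q$ be the average over $(w,j)$ of $t(U_{wj})t(U'_{wj})$. The second moment of the likelihood ratio is

$$
1+\chi^2=\mathsf E\Big(1+\frac{\ell'\delta^2}{2\ell}Q\Big)^{n_0}\le\mathsf Ee^{\lambda Q},\qquad \lambda=\frac{n_0\ell'\delta^2}{2\ell}\le\frac{c_0^2r^2d^2\ell}{n_0n_1}.
$$

The products $\eta_{wg}=\sigma_{wg}\sigma'_{wg}$ are independent with mean $p_\sigma$. The pairs $(e_{wgj},e'_{wgj})$ are independent pairs of uniform signs with correlation $p_e$, and are independent of $(\sigma,\sigma')$.

Let $\hat t(I)$, for $I\subseteq\{1,\dots,r\}$, be the Fourier coefficients of $v\mapsto t(r^{-1/2}\sum_gv_g)$ on $\{\pm1\}^r$. Given $(\sigma,\sigma')$, the terms of $Q$ are independent, lie in $[-1,1]$, and have means

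$$
\Psi(\eta_w)=\sum_I\hat t(I)^2\,p_e^{|I|}\prod_{g\in I}\eta_{wg}.
$$

Since $t$ is odd and bounded by one, $\mathsf E\Psi\le p_\sigma p_e$. Since $t$ is 1-Lipschitz, $\sum_{I\ni g}\hat t(I)^2\le1/r$. Changing one $\eta_{wg}$ therefore changes $\Psi(\eta_w)$ by at most $2p_e/r$.

Apply Hoeffding's lemma conditionally on $(\sigma,\sigma')$, and then the bounded differences bound to $d^{-1}\sum_w\Psi(\eta_w)$. This gives

$$
\begin{aligned}
\log\mathsf Ee^{\lambda Q}
&\le\lambda p_\sigma p_e+\frac{\lambda^2p_e^2}{2dr}+\frac{\lambda^2}{2d\ell'}\\
&\le192c_0^2+288c_0^4\,\frac{dr}{n_0^2}+\frac32c_0^4\,\frac{dr}{n_0^2}\cdot\frac{d^2r^3\ell}{n_1^2}.
\end{aligned}
$$

By (8), a small universal $c_0$ puts the laws for $s=1$ and $s=-1$ each within total variation $0.05$ of the reference law. Any guess of $s$ from the original data is then wrong with probability at least $0.45-0.02$.

Together with (9), this shows that every estimator errs by at least $c_0\sqrt r\,\Xi/144$ with probability at least $0.4$. Its risk is at least $cr\Xi^2$.

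Finally, $\min(k\Xi^2,\Gamma+\Xi)\le\min(k\Xi^2,\Gamma)+\min(k\Xi^2,\Xi)$. The largest of the four lower bounds is therefore at least $c\mathcal R$. ∎

## E Theorem 2

*Proof of the upper bound.* By passing to subsequences, we may treat $\Gamma\ge1$ and $\Gamma<1$ separately. If $\Gamma\ge1$, take $\Lambda=0$. Then $D^2\le\kappa_Z\kappa_M$, and (2) gives the result.

Suppose $\Gamma<1$. The hypotheses imply

$$
k\Gamma=\Big(\frac\Gamma\Xi\Big)^2\frac{d\sqrt{k\ell}}{n_0^2}\to\infty .
$$

Since $\beta K=\Gamma/(1-2\varepsilon)$, Lemma 3 applies with $u=\varepsilon$. The strata are independent, so

$$
(\mathsf ED)^2\le\kappa_Z\kappa_M\frac{s_\varepsilon+o(1)}{1-2\varepsilon}\,\Gamma,\qquad \operatorname{Var}D\le\frac C{dk}=o(\Gamma).
$$

By Lemma 2, the other terms of (2) are $O(V+\Xi^2/\Gamma)=o(\Gamma)$. The cost of Poisson sampling is also $O(V)$. Letting $\varepsilon\to0$, so that $s_\varepsilon\to1$, proves the upper bound.

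*Proof of the lower bound.* Pairing levels would lose a constant factor, so we give each level its own sign. Fix $0<c_Z<\sqrt{\kappa_Z}$, $0<c_M<\sqrt{\kappa_M}$ and $\varepsilon\in(0,1)$. Put $\delta^2=(1-\varepsilon)\min(1,\Gamma)$. With independent uniform signs, take

$$
\mathsf q(z\mid a',w)\propto1+c_Zs_0\sigma_{wz},\qquad
\mathsf p(m\mid a^\star,w)\propto1+c_Ms_1\tau_{wm},\qquad
\mathsf b(a',z,m,w)=\delta\sigma_{wz}\tau_{wm}.
$$

The remaining components are as in Section D.2.

Since $k\to\infty$ and $\log d=o(k)$, Hoeffding's inequality shows that the within-stratum averages of $\sigma$ and $\tau$ tend to zero in probability, uniformly in $w$. Hence, on an event of probability tending to one, the distribution lies in $\mathcal M_\kappa$ and

$$
\theta=\delta c_Zc_M\{s_0s_1+o(1)\}.\tag{10}
$$

We next express the target data through edges. To generate a unit in arm $a'$, draw $w$ uniformly. Then draw independent uniform pairs $(z_j,U_j)\in\{1,\dots,k\}\times[0,1]$, and output the first $z_j$ with $U_j\le(1+c_Zs_0\sigma_{wz_j})/2$.

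This procedure stops no later than the first index $J$ with $U_J\le(1-c_Z)/2$. The index $J$ has mean $2/(1-c_Z)$ and is independent of the signs and of the $z_j$. The unit is therefore a function of independent noise and of $J$ noiseless edges joining $s_0$ to $\sigma_{wz_1},\dots,\sigma_{wz_J}$. Treat arm $a^\star$ in the same way.

Revealing these edges only adds information, and the resulting graph is independent of the signs. The path count (7) applies with $k,\ell$ in place of $k',\ell'$, with $\bar n=O(n_0)$ and $\varrho\le1-\varepsilon$. Hence

$$
P=O\{n_0^2/(d\sqrt{k\ell})\}\to0.
$$

Let an estimator have maximum risk $R$ over $\mathcal M_\kappa$, and truncate it to $[-\delta c_Zc_M,\ \delta c_Zc_M]$. By (10), the truncated estimator is within $\sqrt R+o(\delta)$ of $\delta c_Zc_Ms_0s_1$ in $L^2$ under the prior. The exceptional event contributes only $o(\delta)$ because of the truncation. By (6),

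$$
R\ge\{1-o(1)\}\,\delta^2c_Z^2c_M^2 .
$$

Letting $c_Z^2\uparrow\kappa_Z$, $c_M^2\uparrow\kappa_M$ and $\varepsilon\downarrow0$ completes the proof. ∎
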